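# RATES OF CONVERGENCE FOR LOG-SPECTRAL DENSITY ESTIMATION WHEN THE SPECTRUM HAS ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a zero-mean Gaussian linear process whose transfer function has smoothness $p>1/2$, Kooperberg, Stone and Truong estimated the logarithm of the spectral density $f$ at the $L_2$ rate $T^{-p/(2p+1)}$, assuming that $f$ is bounded away from zero. With a different estimate, this assumption can be replaced by $\int f^{-1/(2p+1)}<\infty$. No smaller exponent will do: under a bound on $\int f^{-\beta}$ with $0<\beta\le 1/(2p+1)$, the minimax rate is $T^{-p\beta}$. The minimax rate is also found when $f$ is bounded and may vanish like $\exp(-\rho^{-\theta})$, where $\rho$ is the distance to an unknown set of dimension $d<1-2\theta$ and the local Hölder constant of $\log f$ is $O(\rho^{-\theta-p})$. It is $T^{-p/(2p+1)}+T^{-(1-d-2\theta)/(2+2\theta)}$. One estimate attains all these rates without logarithmic factors, given only an upper bound on $p$.

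**Keywords.** Data tapers; leakage; minimax lower bounds; piecewise polynomials; spectral zeros.

## 1. INTRODUCTION

Consider $T$ consecutive observations of a zero-mean stationary Gaussian series $X_t=\sum_j a_jZ_{t-j}$ with spectral density $f$, and set $\varphi=\log f$. Kooperberg, Stone and Truong (1995) fit a spline to $\varphi$ by maximizing the Whittle likelihood. They obtain the $L_2$ rate $T^{-p/(2p+1)}$ when $p>1/2$,

$$\sum_j |a_j|\,|j|^p<\infty, \tag{1}$$

and $f$ is bounded away from zero. The last assumption excludes overdifferenced series and the output of any filter with a null. Near a zero of $f$, the function $\varphi$ becomes rough, and power leaking from other frequencies can exceed the power to be measured.

The same assumption underlies much of the later theory, including the wavelet estimates of Bigot et al. (2009) and the white noise approximation of Golubev, Nussbaum and Zhou (2010). An algebraic singularity at a known frequency is treated in work on long memory; see Moulines and Soulier (1999). The closest statistical results appear to be those of Dahlhaus (1990) and Ray and Schmidt-Hieber (2016). The former quantifies leakage and the benefit of tapering through the relative error over classes that grow with $T$. The latter finds pointwise rates for a smooth, possibly small $f$ when $\log f$ is observed in white noise, a model without leakage. Zeros of exponential order have been studied in prediction theory; see Borichev, Sodin and Weiss (2017).

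This paper determines how far positivity can be relaxed in two settings. The first retains the smoothness of the transfer function and assumes only a negative moment of $f$. The second allows zeros of infinite order on an unknown, possibly uncountable set. In each we prove a lower bound for all estimates, and both bounds are attained by one piecewise polynomial fit to a tapered log-periodogram. We know of no earlier minimax rate for $\varphi$ in either setting. We also show that, at a zero of infinite order, the original logspline estimate can converge at best logarithmically.

## 2. STATEMENT OF RESULTS

### 2.1 *Preliminaries*

Let the $a_j$ be real and square summable, and let the $Z_t$ be independent $N(0,2\pi)$ variables. Then $f=|A|^2$, where $A(\lambda)=\sum_j a_je^{-ij\lambda}$. Every zero-mean Gaussian series with a spectral density has such a distribution, with $A=\sqrt f$.

Write $\|\cdot\|$ for the norm of $L_2[0,\pi]$ and $|S|$ for the measure of a set $S\subset\mathbb R$. Fix $p>1/2$ and $L\ge1$. Let $k$ be the largest integer less than $p$, and set

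$$[g]_I=\sup_{x,y\in I,\ x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{p-k}}.$$

We consider two alternative conditions.

CONDITION A. *Here $0<\beta\le1/(2p+1)$, and*

$$\sup|A|+[A]_{\mathbb R}\le L,\qquad \int_0^\pi f^{-\beta}\le L.$$

The first inequality holds for some $L$ whenever (1) does. Nothing is assumed about the number or shape of the zeros.

CONDITION B. *Here $\theta>0$, $d\ge0$ and $\sigma=1-d-2\theta>0$. There is a nonempty, closed, symmetric, $2\pi$-periodic set $F$ such that $\rho(\lambda)=\operatorname{dist}(\lambda,F)$ satisfies*

$$|\{\lambda\in[0,\pi]:\rho(\lambda)\le s\}|\le Ls^{1-d},\qquad s>0.$$

*Moreover, for $\lambda\notin F$ and $\rho=\rho(\lambda)$,*

$$-L\rho^{-\theta}\le\varphi(\lambda)\le L,\qquad [\varphi]_{[\lambda-\rho/2,\,\lambda+\rho/2]}\le L\rho^{-\theta-p}.$$

An example with $d=0$ is $f(\lambda)=\exp(-|\sin(\lambda/2)|^{-\theta})$, $0<\theta<1/2$. It satisfies (1) for every $p$, but has no finite negative moment.

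### 2.2 *The Tapered Log-Periodogram*

Set $n=\lfloor(T-1)/2\rfloor$, and label the data so that $X_t$ is observed for $|t|\le n$. Let $u_j,u_j'$ be independent and uniform on $[-1,1]$. Let $H_0$ be the density of $\sum_{j\ge1}u_j/(4j^2)$. For each $D\in\{1,2,4,\dots\}$ with $D\le T$, let $H_D$ be the density of

$$\sum_{j\ge1}\frac{u_j}{4j^2}+\frac{u_1'+\dots+u_D'}{2D}.$$

These tapers are smooth, even and supported in $[-1,1]$. Their construction is classical; see Ingham (1934). Set

$$U_D(\lambda)=n^{-1/2}\sum_tH_D(t/n)X_te^{-it\lambda}.$$

Let $V(\lambda)$ be $U_0(\lambda)$ with $Z_t$ in place of $X_t$. The function $\mu(\lambda)=E\log|V(\lambda)|^2$ is known. Define

$$Y(\lambda)=\min\Big\{\log|U_0(\lambda)|^2,\ \min_{D\ge1}\log|U_D(\lambda)|^2+10\log T\Big\}-\mu(\lambda).$$

Thus a stronger taper is used only where it greatly reduces the measured power. Choosing the window of least output power is an idea found in Capon (1969) and Stankwitz, Dallaire and Fienup (1995).

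### 2.3 *Piecewise Polynomial Estimation*

Let $N$ be the power of two with $T\le N<2T$. A dyadic interval is one obtained from $[0,\pi]$ by repeated bisection. Set $n_I=N|I|/\pi$. A *tree* $\mathcal T$ is a nonempty collection of dyadic intervals with $n_I\ge1$ that is closed under taking parents and siblings. Its leaves partition $[0,\pi]$.

Give each leaf height $h(I)=1$, and each other member a height one greater than the larger height of its children. Set

$$\operatorname{pen}(\mathcal T)=\sum_{I\in\mathcal T}h(I).$$

Fix an integer $m\ge0$. Let $\Pi_{\mathcal T}$ be the orthogonal projection onto the functions that are polynomials of degree at most $m$ on each leaf. The estimate is $\widehat\varphi=\Pi_{\widehat{\mathcal T}}Y$, where $\widehat{\mathcal T}$ minimizes

$$\|Y-\Pi_{\mathcal T}Y\|^2+\kappa\operatorname{pen}(\mathcal T)/T$$

and $\kappa$ is a sufficiently large constant depending only on $m$.

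This is a variant of dyadic CART (Donoho, 1997), analysed by model selection arguments as in Barron, Birgé and Massart (1999). Summing heights, instead of counting leaves, accommodates the exponential lower tail of the log-periodogram without a logarithmic loss.

### 2.4 *Rates of Convergence*

Set

$$\alpha=2p\beta\ \text{ under Condition A},\qquad \alpha=\min\Big\{\frac{2p}{2p+1},\frac{\sigma}{1+\theta}\Big\}\ \text{ under Condition B}.$$

THEOREM 1. *Suppose that $1/2<p\le m+1$ and that Condition A or B holds. Then*

$$E\|\widehat\varphi-\varphi\|^2\le CT^{-\alpha},\qquad T\ge T_0,$$

*where $C$ and $T_0$ depend only on $m$, $p$ and the constants in the condition.*

THEOREM 2. (i) *Fix $p>1/2$ and the exponents in either condition, and let $L$ be sufficiently large. There is a $c>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\widetilde\varphi}\ \sup P\big(\|\widetilde\varphi-\varphi\|\ge cT^{-\alpha/2}\big)>0.$$

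*The infimum is over all estimates, and the supremum is over the processes that satisfy both the condition and* (1).

(ii) *Fix the exponents, a sequence of estimates $\widetilde\varphi$ and $\epsilon>0$. There is a single process satisfying* (1) *and $\int_0^\pi f^{-\beta}<\infty$ for which $\|\widetilde\varphi-\varphi\|$ is not $O_P(T^{-p\beta-\epsilon})$. There is also a single process satisfying Condition B, and* (1) *with every exponent, for which $\|\widetilde\varphi-\varphi\|$ is not $o_P(T^{-\sigma/(2+2\theta)})$.*

COROLLARY. *Let $1/2<p\le m+1$. Suppose either that* (1) *holds and $\int_0^\pi f^{-1/(2p+1)}<\infty$, or that Condition B holds with*

$$(6p+2)\theta+(2p+1)d\le1. \tag{2}$$

*Then $\|\widehat\varphi-\varphi\|=O_P(T^{-p/(2p+1)})$. No estimate has this property for all such processes if the exponent $1/(2p+1)$ in the integral is reduced, or if* (2) *fails.*

The divisor $1+\theta$ in $\alpha$ is due to leakage. Suppose that $F$ is known and that $\varphi$ is observed in white noise of level $T^{-1/2}$. Projection onto the space in Lemma 2 then has mean squared error $O(T^{-\alpha'})$ for every positive $\alpha'<\sigma$ with $\alpha'\le2p/(2p+1)$. Our lower bound uses a fixed $F$. Hence, when (2) fails, the time series is harder than its white noise approximation by a power of $T$.

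The last result shows why the estimate had to be changed.

THEOREM 3. *Fix a zero-mean Gaussian series with $\varphi\in L_2$. Let $\widetilde\varphi$ maximize the likelihood of Kooperberg, Stone and Truong over a linear space that contains the constants and consists of piecewise polynomials of degree at most $m$ with at most $K$ pieces. The space may depend on the data. With probability tending to one, every such maximizer satisfies*

$$\|\widetilde\varphi-\varphi\|^2\ge(\log T)^2\Big(|\{\lambda\in[0,\pi]:f(\lambda)\le T^{-6}\}|-2\pi(m+1)K/T\Big).$$

For the example following Condition B and $K\le T^{1-\epsilon}$, the error of the logspline estimate is therefore at least of order $(\log T)^{1-1/(2\theta)}$. For the same example, $\widehat\varphi$ has the usual rate if $\theta\le1/(6p+2)$.

## 3. PROOFS

Sections 3.1–3.3 treat the bias, the leakage and the variance, and together prove Theorem 1. Sections 3.4 and 3.5 prove Theorems 2 and 3. Throughout, $T$ is sufficiently large, and $c,C$ are positive constants that may change from line to line.

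Set $\gamma=\min(p,1)$. Since $p>1/2$, we have $\alpha\le2p/(2p+1)<\gamma$. Under Condition A set $\theta=0$, and under Condition B take $A=\sqrt f$. Taylor's theorem and the equivalence of norms on polynomials of degree $k$ give

$$|I|^j\sup_I|g^{(j)}|\le C\big(\sup_I|g|+|I|^p[g]_I\big),\qquad j\le k. \tag{3}$$

### 3.1 *The Bias*

Under Condition B, this subsection uses only that $0<\alpha\le2p/(2p+1)$ and $\alpha<\sigma$.

Call a dyadic interval $I$, of any length, *singular* if

$$\inf_I|A|\le\max\big(\tfrac12\sup_I|A|,\ |I|^p\big)\quad\text{(Condition A)},\qquad \operatorname{dist}(I,F)\le2|I|\quad\text{(Condition B)}.$$

The parent of a singular interval is singular. Let $\mathcal S$ be the collection of singular intervals, and $\mathcal R$ that of maximal nonsingular intervals. The members of $\mathcal R$ partition $[0,\pi]$ up to a null set.

LEMMA 1. *We have $[\varphi]_I\le C|I|^{-\theta-p}$ for $I\in\mathcal R$, and*

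$$\sum_{I\in\mathcal S\cup\mathcal R}|I|^{1-2\theta-\alpha}\le C.$$

PROOF. Each member of $\mathcal R$ is $[0,\pi]$ or a child of a singular interval, so it suffices to sum over $\mathcal S$. Let $\nu_j$ be the number of singular intervals of length $r_j=\pi2^{-j}$.

Under Condition B, the first assertion is immediate. A singular interval of length $r_j$ lies in $\{\rho\le3r_j\}$, so $\nu_j\le Cr_j^{-d}$. The sum is thus at most $C\sum_jr_j^{\sigma-\alpha}\le C$.

Suppose Condition A holds. For $I\in\mathcal R$, rescale $A/\sup_I|A|$ to the unit interval. Its modulus lies in $[1/2,1]$, its Hölder constant is bounded, and by (3) so are its first $k$ derivatives. The first assertion follows by composition with $\log|\cdot|^2$.

Fix an integer $u\ge1$ and set $M=20L2^{up}$. For $j\ge u$, a singular $I$ of length $r_j$ lies in a singular $I^*$ of length $r_{j-u}$. Let $Q$ be the Taylor polynomial of $A$ of degree $k$ at the center of $I^*$. Then $|A-Q|\le Mr_j^p/20$ on $I^*$.

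If $\sup_I|A|>Mr_j^p$, then $\inf_I|A|\le\frac12\sup_I|A|$, and hence $\inf_I|Q|<\frac23\sup_I|Q|$. Now $|Q'/Q|$ is at most $k$ divided by the distance to the complex zeros of $Q$. Therefore $Q$ has a zero within $3kr_j$ of $I$. At most $8k^2$ intervals $I$ in $I^*$ have this property, so

$$\nu_j\le8k^2\nu_{j-u}+r_j^{-1}|\{\lambda\in[0,\pi]:|A(\lambda)|\le Mr_j^p\}|.$$

Choose $u$ so that $8k^22^{-u(1-\alpha)}\le1/2$. Multiply by $r_j^{1-\alpha}$, sum over $u\le j\le J$, and absorb the first term on the right. This gives, for every $J$,

$$\sum_{j\le J}\nu_jr_j^{1-\alpha}\le C+2\int_0^\pi\sum_jr_j^{-\alpha}1\{|A|\le Mr_j^p\}\le C+C\int_0^\pi|A|^{-\alpha/p}.$$

The last integrand is $f^{-\beta}$. □

Under Condition A, let $\ell=\ell(\lambda)$ be the length of the member of $\mathcal R$ containing $\lambda$. Lemma 1 gives $\int_0^\pi\ell^{-\alpha}\le C$. Also $|A(\lambda)|\ge\ell^p$, and $|A^{(j)}(\lambda)|\le C|A(\lambda)|\ell^{-j}$ for $j\le k$ by (3). Taylor's theorem now yields

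$$\Big|\frac{A(\lambda+x)}{A(\lambda)}-1\Big|\le C\big(|x/\ell|^\gamma+|x/\ell|^p\big),\qquad x\in\mathbb R. \tag{4}$$

LEMMA 2. *There is a tree $\mathcal T$ with $\operatorname{pen}(\mathcal T)\le CT^{1-\alpha}$ and $\|\varphi-\Pi_{\mathcal T}\varphi\|^2\le CT^{-\alpha}$. Under Condition B it depends on the process only through $F$.*

PROOF. Bisect every singular $I$ with $n_I\ge2$. Then divide each $I\in\mathcal R$ with $n_I\ge1$ into $K_I$ equal parts, where $K_I$ is the largest power of two not exceeding $n_I^{1/(2p+1)}$.

The heights in a complete binary tree with $K_I$ leaves sum to at most $4K_I$. A singular $I$ has height at most $1+\log_2n_I$. Both quantities are at most $Cn_I^{1-\alpha}$, so Lemma 1 bounds the penalty.

On such an $I\in\mathcal R$, the integrated squared error of piecewise Taylor approximation is at most

$$C|I|^{1-2\theta}K_I^{-2p}\le CT^{-\alpha}|I|^{1-2\theta-\alpha}.$$

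By Lemma 1, these errors sum to $O(T^{-\alpha})$.

The remaining leaves are singular and have length $\pi/N$. Under Condition A, $\ell<|I|$ on such a leaf, and (4) gives

$$\big(\sup_I\varphi-\varphi(\lambda)\big)^2\le C\big(1+\log(|I|/\ell)\big)^2\le C(T\ell)^{-\alpha}.$$

This has integral $O(T^{-\alpha})$. Under Condition B, these leaves lie in $\{\rho\le3\pi/N\}$, where the integral of $\varphi^2$ is $O(T^{-\sigma})$. □

### 3.2 *The Leakage*

Set $G_D(x)=n^{-1}\sum_tH_D(t/n)e^{itx}$. With $\operatorname{sinc}y=(\sin y)/y$, the Fourier transform of $H_0$ is $\prod_j\operatorname{sinc}(y/(4j^2))$. The factors with $j^2\le|y|/8$ have modulus at most $1/2$. The transform of $H_D$ has the additional factor $\operatorname{sinc}(y/(2D))^D$, whose modulus is at most $e^{-cD}$ for $|y|\ge D$. Poisson summation gives

$$G_D(x)^2\le C\exp\big(-c|nx|^{1/2}-cD\,1\{|nx|\ge D\}\big),\qquad|x|\le\pi, \tag{5}$$

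and $G_D(0)\to1$, both uniformly in $D\ge0$. Since $H_D\ge0$,

$$G_D(x)\ge G_D(0)\cos1\ge1/2,\qquad|x|\le1/n. \tag{6}$$

At a frequency with $f(\lambda)>0$, define $s_D$ and $\delta\ge0$ by

$$e^{s_D}=\frac{E|U_D|^2}{f(\lambda)}=n\int_{-\pi}^\pi G_D(x)^2\frac{f(\lambda+x)}{f(\lambda)}\,dx,$$

$$\delta^2=E\Big|\frac{U_0}{A(\lambda)}-V\Big|^2=n\int_{-\pi}^\pi G_0(x)^2\Big|\frac{A(\lambda+x)}{A(\lambda)}-1\Big|^2dx.$$

Set $s_*=\min_{D\ge0}s_D$ and $b=Y+\mu-\varphi-\log|V|^2$.

If $U$ has centered, jointly Gaussian real and imaginary parts and $E|U|^2=1$, then one of these parts has variance at least $1/2$. Hence

$$P(|U|\le t)\le Ct,\qquad E|U|^r\le C_r\quad(r>-1). \tag{7}$$

Note also that $E|V|^2$ does not depend on $\lambda$ and tends to $2\pi\int H_0^2$.

LEMMA 3. *At each such frequency:*

(i) $Eb^2\le C(s_*^2+\log^2T)$;

(ii) $Eb^2\le C(1+s_0^2+s_*^2)$;

(iii) *if $|s_0|,|s_*|\le M$ and $0<\tau<1$, then $Eb^2\le C_{M,\tau}(\delta^\tau+1/T)$.*

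PROOF. Write $\log|U_D|^2=\varphi+s_D+\zeta_D$. By (7), $Ee^{|\zeta_D|/4}\le C$. There are $O(\log T)$ tapers, and

$$|b|\le|s_*|+10\log T+\sum_D|\zeta_D|+\big|\log|V|^2\big|.$$

This proves (i).

Set $b_0=s_0+\zeta_0-\log|V|^2$. Then

$$0\le b_0-b\le\max_{D\ge1}(s_0-s_*+\zeta_0-\zeta_D-10\log T)_+.$$

Since $y_+^2\le Ce^{y/8}$, for each fixed $M\ge0$ we have

$$E\max_{D\ge1}(2M+\zeta_0-\zeta_D-10\log T)_+^2\le C_MT^{-5/4}\log T.$$

Taking $M=0$ proves (ii). For (iii), it remains to bound $Eb_0^2$. With $W=U_0/A(\lambda)-V$,

$$b_0^2\le4\log^2\Big(1+\frac{|W|}{\min(|V|,|V+W|)}\Big)\le C_\tau|W|^\tau\big(|V|^{-\tau}+|V+W|^{-\tau}\big).$$

Here $E|W|^2=\delta^2$ and $E|V+W|^2\ge e^{-M}$. Since $\tau<1$, Hölder's inequality and (7) complete the proof. □

LEMMA 4. $E\|b\|^2\le CT^{-\alpha}$.

PROOF. Suppose Condition A holds. By (4), $f(\lambda+x)\ge f(\lambda)/4$ for $|x|\le c\ell$. Thus (4)–(6) give

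$$c\min(1,T\ell)\le e^{s_*}\le e^{s_0}\le C\big(1+(T\ell)^{-2p}\big).$$

If $T\ell\ge1$, they also give $\delta\le C(T\ell)^{-\gamma}$. Apply Lemma 3(iii) with $\tau=\alpha/\gamma$ when $T\ell\ge1$, and Lemma 3(ii) otherwise. In both cases $Eb^2\le C(T\ell)^{-\alpha}+C/T$, and the result follows by integration.

Suppose Condition B holds, and set $\Delta(x)=\varphi(\lambda+x)-\varphi(\lambda)$. By (3), $|\Delta(x)|\le C\rho^{-\theta}|x/\rho|^\gamma$ for $|x|\le\rho/2$. Also $\Delta\le C\rho^{-\theta}$ almost everywhere. Consequently, for almost all $x$,

$$\Delta(x)\le C\rho^{-\theta}\min(1,|x/\rho|^{1/2}),\qquad\min(|\Delta(x)|,1)\le C\rho^{-\theta}|x/\rho|^\gamma. \tag{8}$$

Restrict the integral defining $s_D$ to $|x|\le\min(1/n,\rho/2)$ and use (6). This gives

$$s_*\ge-C-C\rho^{-\theta}\min\big(1,(T\rho)^{-1/2}\big). \tag{9}$$

(When $T\rho<1$, the additional term $\log(T\rho)$ is absorbed in $-C\rho^{-\theta}$.)

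First consider the frequencies with $\rho^{-\theta}(T\rho)^{-1/2}\le c_1$, where $c_1$ is small. By (5) and (8), $G_0(x)^2e^{\Delta(x)_+}\le C\exp(-c|nx|^{1/2})$. Hence $s_0\le C$, while $s_*\ge-C$ by (9). Since $|e^{\Delta/2}-1|^2\le\min(|\Delta|,1)^2e^{\Delta_+}$, we also get $\delta\le C\rho^{-\theta}(T\rho)^{-\gamma}$. Lemma 3(iii) with $\tau=\alpha/\gamma$ yields

$$Eb^2\le CT^{-\alpha}\rho^{-\theta-\alpha}+C/T.$$

This has integral $O(T^{-\alpha})$ because $\theta+\alpha<1-d$.

The remaining frequencies form a set of measure $O(T^{-(1-d)/(1+2\theta)})$, which is $O(T^{-\sigma})$. Set $w=T^{-1/(1+\theta)}$. If $\rho\le w$, use the bound $s_*\le s_0\le C\rho^{-\theta}$. If $\rho>w$, choose a power of two $D$ with $C_1\rho^{-\theta}\le D<2C_1\rho^{-\theta}$, where $C_1$ is large. Then $D\le T$. Splitting the integral at $|nx|=D$ and using (5) and (8), we obtain

$$e^{s_D}\le C\exp\big(C\rho^{-\theta}(D/(n\rho))^{1/2}\big)+C\exp(C\rho^{-\theta}-cD).$$

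The last term is bounded by the choice of $C_1$. Together with (9), these bounds show that

$$s_*^2\le C+C\rho^{-2\theta}\min\big(1,(w/\rho)^{1+\theta}\big).$$

By Lemma 3(i), the integral of $Eb^2$ over the remaining frequencies is at most

$$CT^{-\sigma}\log^2T+C\sum_{j\ge0}r_j^\sigma\min\big(1,(w/r_j)^{1+\theta}\big)\le Cw^\sigma\le CT^{-\alpha},$$

where $r_j=\pi2^{-j}$ and we used $0<\sigma<1+\theta$. □

### 3.3 *The Variance*

The constants in Lemmas 5 and 6 depend at most on $m$.

Summation by parts gives $|EV(\lambda)^2|\le C/(n\sin\lambda)$. Thus, for a suitable $C_0$, the covariance matrix of $(\operatorname{Re}V,\operatorname{Im}V)$ has eigenvalues bounded away from zero on $[C_0/T,\pi-C_0/T]$. Let $\xi=\log|V|^2-\mu$ on this interval and $\xi=0$ elsewhere. By Lemma 4 and (7),

$$Y=\varphi+\xi+b',\qquad E\|b'\|^2\le CT^{-\alpha}. \tag{10}$$

Write $\langle u,v\rangle=(N/\pi)\int_0^\pi uv$.

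We use the following case of Theorem 1(i) of Chen, Dafnis and Paouris (2015). Suppose that the covariance matrix of a centered Gaussian vector with blocks $\Gamma_j$ is at most $q$ times its block diagonal part. Then, for nonnegative measurable $g_j$,

$$E\prod_jg_j(\Gamma_j)\le\prod_j\big(Eg_j(\Gamma_j)^q\big)^{1/q}.$$

LEMMA 5. *If $v$ is nonrandom and $\sup|v|\le c$, then $E\exp\langle v,\xi\rangle\le\exp(C\langle v,v\rangle)$.*

PROOF. Fix $s\in[0,\pi/N)$ and set $\lambda_j=s+\pi j/N$ for $0\le j<N$. The discrete Parseval identity gives $\sum_j|V(\lambda_j)|^2\le C\sum_{|t|\le n}Z_t^2$ for all values of the $Z_t$. So the real and imaginary parts of the $V(\lambda_j)$ have a covariance matrix of bounded norm. The quoted inequality therefore applies, with an absolute constant $q$, to those $\lambda_j$ in $[C_0/T,\pi-C_0/T]$.

Since $E\xi(\lambda)=0$, (7) gives $Ee^{t\xi(\lambda)}\le e^{Ct^2}$ for $|t|\le1/8$. Hence

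$$E\exp\sum_j\big(v(\lambda_j)\xi(\lambda_j)-Cv(\lambda_j)^2\big)\le1.$$

Average over $s$ and apply Jensen's inequality. □

LEMMA 6. *There is a random variable $R\ge0$ with $ER\le C\log T$ such that, for all trees simultaneously,*

$$T\|\Pi_{\mathcal T}\xi\|^2\le C_m\operatorname{pen}(\mathcal T)+R.$$

PROOF. Fix a degree $j\le m$. Let $e_I$ be the Legendre polynomial of degree $j$ on $I$, normalized to have mean square one on $I$ and extended by zero. Then $|e_I|\le\sqrt{2m+1}$. Set $z_I=|\langle e_I,\xi\rangle|/n_I$. It suffices to bound the sum of $n_Iz_I^2$ over the leaves. We begin with $y_I=n_I\min(z_I^2,z_I)$.

Take $J$ disjoint dyadic intervals and integers $l_I\ge0$. Define $t_I\ge0$ by $n_I\min(t_I^2,t_I)=l_I$, and consider the $2^J$ functions

$$v=c_2\sum_I\pm\min(t_I,1)e_I.$$

Each has $\langle v,v\rangle\le c_2^2\sum l_I$. If $y_I\ge l_I$ for all $I$, one of them has $\langle v,\xi\rangle\ge c_2\sum l_I$. For small $c_2$, Lemma 5 bounds the probability of this event by $2^J\exp(-c_2\sum l_I/2)$. Summing over the $l_I$ gives $E\exp(c_2\sum y_I/4)\le C_2^J$ for some $C_2\ge1$.

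There are at most $2^J$ trees with $J$ members. Hence

$$\Sigma=\sum_{\mathcal T}(4C_2)^{-\#\mathcal T}\exp\Big(\frac{c_2}4\sum_{\text{leaves of }\mathcal T}y_I\Big)$$

has mean at most one. Set $x=(\log\Sigma)_+$, so that $P(x>u)\le e^{-u}$. For some constant $B$ and every tree,

$$\sum_{\text{leaves of }\mathcal T}y_I\le B(\#\mathcal T+x). \tag{11}$$

Applied to the smallest tree containing a given interval, (11) shows that $\max_Iz_I\le C(\log T+x)$.

Now fix $\mathcal T$ and $t\ge1$. Let $\Lambda_t$ be the set of its leaves with $z_I>t$, and set $M_t=\sum_{I\in\Lambda_t}n_I$. Suppose that $\Lambda_t$ is nonempty. For any integer $s\ge0$, an ancestor $s$ or more generations above a leaf has height greater than $s$. Since $\#\Lambda_t\le M_t$, the smallest tree containing $\Lambda_t$ has at most

$$2sM_t+2\#\{I\in\mathcal T:h(I)>s\}$$

members. Apply (11) to that tree, with $s=\lfloor t/(4B)\rfloor$. Since $y_I\ge tn_I$ on $\Lambda_t$, we get

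$$tM_t\le4B\,\#\{I\in\mathcal T:h(I)>t/(4B)\}+2Bx.$$

It follows that

$$\sum_{\text{leaves}}n_Iz_I^2\le\sum_{\text{leaves}}y_I+\int_1^\infty2tM_t\,dt\le(B+32B^2)\operatorname{pen}(\mathcal T)+Bx+4Bx\max_Iz_I.$$

The last two terms do not depend on $\mathcal T$ and have mean $O(\log T)$. Sum over the degrees $j\le m$. □

PROOF OF THEOREM 1. Take $\mathcal T$ from Lemma 2, and set $g=\Pi_{\mathcal T}\varphi$ and $\mathcal U=\mathcal T\cup\widehat{\mathcal T}$. The height of an interval in $\mathcal U$ is the larger of its heights in the two trees, counting zero where it is absent. Thus $\operatorname{pen}(\mathcal U)\le\operatorname{pen}(\mathcal T)+\operatorname{pen}(\widehat{\mathcal T})$. By the definition of $\widehat\varphi$ and (10),

$$\|\widehat\varphi-\varphi\|^2+\frac\kappa T\operatorname{pen}(\widehat{\mathcal T})\le\|g-\varphi\|^2+\frac\kappa T\operatorname{pen}(\mathcal T)+2\int_0^\pi(\widehat\varphi-g)(\Pi_{\mathcal U}\xi+b').$$

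The last term is at most

$$\tfrac12\|\widehat\varphi-\varphi\|^2+\tfrac12\|g-\varphi\|^2+8\|\Pi_{\mathcal U}\xi\|^2+8\|b'\|^2.$$

For $\kappa\ge8C_m$, Lemma 6 therefore gives

$$\|\widehat\varphi-\varphi\|^2\le3\|g-\varphi\|^2+4\kappa\operatorname{pen}(\mathcal T)/T+16R/T+16\|b'\|^2.$$

Take expectations, and use Lemma 2, (10) and $\alpha<1$. □

### 3.4 *The Lower Bounds*

In this subsection $Q(x)=\sum_{t=0}^{T-1}q_te^{itx}$, and integrals involving $Q$ are over one period.

LEMMA 7. *Suppose that $\|\varphi_1-\varphi_0\|\ge2r$ and that, for every $Q$,*

$$\Big|\int|Q|^2(f_1-f_0)\Big|\le T^{-1}\int|Q|^2f_0. \tag{12}$$

*Then every estimate satisfies $\sum_{i=0}^1P_i(\|\widetilde\varphi-\varphi_i\|\ge r)\ge1-CT^{-1/2}$.*

PROOF. The $T$ eigenvalues of one covariance matrix relative to the other are within $1/T$ of one. The Kullback–Leibler divergence is therefore $O(1/T)$. Apply Pinsker's inequality. □

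To obtain a single process, we use a familiar averaging argument; compare Antos and Lugosi (1998). Let $f_\omega$ be indexed by $\omega\in\{0,1\}^{\mathbb N}$. Suppose that, for infinitely many $T$, changing a coordinate $\omega_{i(T)}$ always gives a pair as in Lemma 7 with $r=r_T$. Average over independent fair bits and apply the reverse Fatou lemma. It follows that, for some $\omega$,

$$\limsup_TP_\omega(\|\widetilde\varphi-\varphi_\omega\|\ge r_T)\ge1/2. \tag{13}$$

PROOF OF THEOREM 2 UNDER CONDITION A. The idea is that, where $A$ is of order $T^{-p}$, (1) permits oscillations in $\varphi$ that are too rapid to affect the observed covariances.

Set $\|A\|_{(p)}=\sum_j|a_j|(1+|j|)^p$, and note that $\sup|A|+[A]_{\mathbb R}\le3\|A\|_{(p)}$. Let $\chi$ be a nonzero smooth function supported in $(1,2)$, with $0\le\chi\le1$. For $\eta=T^{-\tau}$ with fixed $0<\tau<1$, set

$$g(\lambda)=\tfrac12\chi(|\lambda|/\eta)\cos2T\lambda,\qquad|\lambda|\le\pi.$$

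Suppose that $A_0$ is even and nonnegative, and equals $Bv(\lambda/\eta)$ on $[\eta,2\eta]$, where $B\le1$ and $v$ is a fixed positive smooth function. Set $A_1=A_0\sqrt{1+g}$. We claim that

$$\|\varphi_1-\varphi_0\|^2\ge c\eta,\qquad\|A_1-A_0\|_{(p)}\le CBT^p, \tag{14}$$

and that, for every $r>0$,

$$\Big|\int|Q|^2(f_1-f_0)\Big|\le C_rT^{-r}\sum_t|q_t|^2. \tag{15}$$

The first bound holds because $\varphi_1-\varphi_0=\log(1+g)$ and $T\eta\to\infty$.

For the second, write $A_1-A_0=B\Psi(\lambda/\eta,2T\lambda)$. Here $\Psi$ is a fixed smooth function, compactly supported in its first argument and periodic in its second. Expanding in the second argument shows that the $j$th Fourier coefficient of $A_1-A_0$ has modulus at most

$$C_rB\eta\sum_{l\in\mathbb Z}(1+|l|)^{-r}(1+\eta|j-2lT|)^{-r}$$

for every $r$. Summing against $(1+|j|)^p$ gives at most $CB(T+1/\eta)^p$.

Finally, the Fourier coefficients of $f_1-f_0=f_0g$ at lags of modulus less than $T$ are $O((T\eta)^{-r})$ for every $r$. This proves (15).

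Now choose $p<s<1/(2\beta)$. Let $u(x)=x_+^s$ for $x\le1/2$, with $u$ smooth and positive on $(0,\infty)$ and equal to one on $[1,\infty)$. The Fourier transform of $u'$ is $O(|y|^{-s})$.

For (i), take

$$\eta=T^{-2p\beta},\qquad A_0(\lambda)=T^{-p}+u(|\lambda|-2\eta).$$

The coefficients of $A_0$ are $O((1+|j|)^{-1-s})$ uniformly in $T$. By (14) with $B=T^{-p}$, both $\|A_0\|_{(p)}$ and $\|A_1\|_{(p)}$ are bounded. Moreover $f_1\ge f_0/2$ and

$$\int_0^\pi f_0^{-\beta}\le2\eta T^{2p\beta}+C\le C.$$

Thus both processes satisfy (1), and Condition A for large $L$. Since $f_0\ge T^{-2p}$, (15) implies (12). Lemma 7 applies with $r=cT^{-p\beta}$.

For (ii), choose $p<p'<s<1/(2\beta)$ with $p'/(2s)<p\beta+\epsilon$, and take $A_0=u(|\lambda|)$. Let $T_i$ increase so quickly that $\eta_i=T_i^{-p'/s}$ satisfies $\eta_1<1/4$ and $\eta_{i+1}<\eta_i/2$. The corresponding functions $g_i$ have disjoint supports. Set

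$$f_\omega=f_0\Big(1+\sum_i\omega_ig_i\Big).$$

By (14) with $B=\eta_i^s$, we have $\|\sqrt{f_\omega}\|_{(p)}\le C+C\sum_iT_i^{p-p'}<\infty$. Also $f_\omega\ge c|\lambda|^{2s}$, so $f_\omega^{-\beta}$ is integrable.

Since $|Q|^2\le T\sum|q_t|^2$, the interval $|x|\le1/T$ carries at most a fraction $1/\pi$ of $\int|Q|^2$. Hence $\int|Q|^2f_\omega\ge cT^{-2s}\sum|q_t|^2$. By (15), changing $\omega_i$ gives (12) at $T=T_i$ for all large $i$. So (13) holds with $r_T=cT^{-p'/(2s)}$. □

Under Condition B, a whole neighborhood of the zero set is hidden. To show this we need an inequality of Logvinenko–Sereda type; see Kovrijkine (2001) for general results of this kind. The case required here has a short proof.

LEMMA 8. *Let $1/T\le w\le1$ and $c_0>0$. Let $S$ be a $2\pi$-periodic set such that every interval of length $w$ has a subinterval of length $c_0w$ in $S$. Then*

$$\sup|Q|^2\le Te^{CTw}\int_S|Q|^2,$$

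*where $C$ depends only on $c_0$.*

PROOF. Let $x_0$ maximize $|Q|$, and set $J=\lceil6Tw\rceil$. Take a subinterval of $[x_0,x_0+w]$ as in the hypothesis and cut it into $2J$ equal parts. In every second part choose a point $x_j$ with

$$|Q(x_j)|^2\le\frac{2J}{c_0w}\int_S|Q|^2\le CT\int_S|Q|^2.$$

Then $|x_i-x_j|\ge|i-j|c_0w/(2J)$. The Lagrange basis polynomials for these $J$ points are thus bounded at $x_0$ by

$$\frac{(2J/c_0)^{J-1}}{(j-1)!\,(J-j)!}\le C^J.$$

By Bernstein's inequality, the interpolation error at $x_0$ is at most $(Tw)^J\sup|Q|/J!\le\frac12\sup|Q|$. Hence $\sup|Q|\le2JC^J\max_j|Q(x_j)|$. □

PROOF OF THEOREM 2 UNDER CONDITION B. If $d=0$, take $F=2\pi\mathbb Z$. Otherwise take the periodic extension of the Cantor set in $[0,2\pi]$ formed by repeatedly retaining the two end intervals of relative length $2^{-1/d}$. For small $s$, the construction has the following properties.

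- The set $\{\rho\le s\}$ has measure $O(s^{1-d})$ per period.
- Each period contains at least $cs^{-d}$ gaps of $F$ of length at least $s$.
- Each interval of length $s$ has a subinterval of length $c_0s$ on which $\rho\ge c_0s$.

On a gap $(x,y)$, define $\widetilde\rho(\lambda)=(\lambda-x)(y-\lambda)/(y-x)$. Then $\rho/2\le\widetilde\rho\le\rho$, $|\widetilde\rho'|\le1$ and $|\widetilde\rho''|\le1/\rho$. Let $\psi$ be smooth, supported in $(1/2,4)$ and equal to one on $[1,2]$, with $0\le\psi\le1$. Set

$$\varphi_\omega=-\widetilde\rho^{\,-\theta}\Big(1+\sum_{i\ge1}\omega_i\psi(2^i\widetilde\rho)\Big).$$

At most three terms of the sum are nonzero at any point. Hence, uniformly in $\omega$,

$$\rho^{-\theta}\le-\varphi_\omega\le C\rho^{-\theta},\qquad|\varphi_\omega^{(j)}|\le C_j\rho^{-\theta-j}\quad(j\ge1).$$

Thus Condition B holds for large $L$. Also $\sqrt{f_\omega}$, extended by zero on $F$, is infinitely differentiable, so (1) holds with every exponent.

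Set $w=T^{-1/(1+\theta)}$, so that $Tw=w^{-\theta}$. For a small constant $c_3$, let $i=i(T)$ be the least integer with $8\cdot2^{-i}\le c_3w$. Let $\omega'$ differ from $\omega$ only in coordinate $i$.

Every gap of length at least $8\cdot2^{-i}$ contains a set of measure at least $2^{-i}$ on which $2^{-i}\le\widetilde\rho\le2^{1-i}$. Therefore

$$\|\varphi_\omega-\varphi_{\omega'}\|^2\ge c\,2^{-i(1-d-2\theta)}\ge cw^\sigma.$$

The two spectral densities differ only on $\{\rho\le c_3w\}$, where both are at most $\exp(-(c_3w)^{-\theta})$. On $S=\{\rho\ge c_0w\}$ both are at least $\exp(-Cw^{-\theta})$. Lemma 8 gives

$$\Big|\int|Q|^2(f_{\omega'}-f_\omega)\Big|\le2\pi T\exp\big((C-c_3^{-\theta})w^{-\theta}\big)\int|Q|^2f_\omega,$$

where $C$ does not depend on $c_3$. For small $c_3$ this implies (12). Lemma 7 and (13) now apply with $r_T=cT^{-\sigma/(2+2\theta)}$. This proves (ii), and also (i) when $\alpha=\sigma/(1+\theta)$.

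The remaining case of (i) is the classical bound. Take $F=2\pi\mathbb Z$, $J=\lceil T^{1/(2p+1)}\rceil$ and

$$\varphi_\omega(\lambda)=c_4J^{-p}\sum_{j=0}^{J-1}\omega_j\chi(J|\lambda|-j),\qquad\omega\in\{0,1\}^J.$$

These processes satisfy (1) and Condition B. Their covariance eigenvalues relative to the case $\omega=0$ are $1+O(c_4J^{-p})$, so the divergences from that case are at most $Cc_4^2J$. The Varshamov–Gilbert bound provides $e^{cJ}$ of them at mutual distances at least $cc_4J^{-p}$. For small $c_4$, Fano's inequality gives (i); see Tsybakov (2009, Chapter 2). □

### 3.5 *The Logspline Estimate*

PROOF OF THEOREM 3. Let $I_j$ be the untapered periodogram at $\lambda_j=2\pi j/T$, $1\le j\le T/2$. The log-likelihood is

$$-\sum_jw_j\big(g(\lambda_j)+I_je^{-g(\lambda_j)}\big),\qquad w_j\in\{1/2,1\}.$$

By the formula for the Fejér kernel and the Riemann–Lebesgue lemma,

$$EI_j\ge\frac1{2\pi T}\int_{-\pi}^\pi\sin^2(Tx/2)f(x)\,dx\ge c/T.$$

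It follows from (7) that $\min_jI_j\ge T^{-4}$ with probability $1-O(T^{-1/2})$. Assume this event.

The likelihood equation in the direction of the constant function is $\sum_jw_jI_je^{-\widetilde\varphi(\lambda_j)}=\sum_jw_j$. Hence $I_je^{-\widetilde\varphi(\lambda_j)}\le T$, and so $\widetilde\varphi(\lambda_j)\ge-5\log T$ for every $j$.

The set $\{\widetilde\varphi<-5\log T\}$ is a union of at most $(m+1)K$ intervals. None contains a $\lambda_j$, so its measure is at most $2\pi(m+1)K/T$. Outside this set, $\widetilde\varphi-\varphi\ge\log T$ wherever $f\le T^{-6}$. □
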